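# Spurious Minima in Linear Meta-Learning: A Threshold at $\sqrt d$ Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation shared by many regression tasks is usually learned by minimizing a factorized least-squares risk. Tripuraneni, Jin and Jordan proved that the local minima of this risk inside an incoherence set are accurate. We ask how many samples per task make the *entire* landscape benign. For Gaussian covariates in dimension $d$, fixed rank, and polynomially many tasks with $m$ samples each, we find a threshold at $m\asymp\sqrt d$. Below it there are exponentially many local minima nearly orthogonal to the true features. Above it the answer depends on the remainder of $d$ modulo $m$. For most remainders every local minimum is accurate, while for others the spurious minima persist up to $m$ proportional to $d$. We also determine, up to polylogarithmic factors in the few-shot regime, how far the incoherence constraint can be relaxed.

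## 1 Introduction

Learning features from many small tasks is a nonconvex problem that is nearly always attacked by local search. A common justification is that the training risk has no spurious local minima. For linear features, Tripuraneni, Jin and Jordan (2021), henceforth TJJ, gave such a guarantee. It holds within a constraint set, whereas the training procedure is unconstrained. This paper studies what lies outside that set.

In the model of TJJ, a matrix $B\in\mathbb R^{d\times r}$ with orthonormal columns is shared by $t$ tasks. Task $j$ supplies $m_j$ samples,
$$y_j=X_j\beta_j+\sigma\epsilon_j,\qquad \beta_j=B\alpha_j,\qquad X_j\in\mathbb R^{m_j\times d}.\tag{1}$$
With $n=\sum_jm_j$, their objective is
$$f(U,V)=\frac{2t}{n}\sum_{j=1}^t\|y_j-X_jVa_j\|^2+\frac12\|U^\top U-V^\top V\|_F^2,\tag{2}$$
where $V\in\mathbb R^{d\times r}$ and $U\in\mathbb R^{t\times r}$ has rows $a_j^\top$. The learned representation $\hat B$ is an orthonormal basis for the columns of $V$, and the fitted regressors are $\hat\beta_j=Va_j$.

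For $t\ge d$ and bounded rank and conditioning, TJJ show that polylogarithmically many samples per task suffice for all local minima in the interior of a set $\mathcal W$ to be accurate. On $\mathcal W$ the fitted regressors are bounded. One might expect either that $\mathcal W$ is a convenience of the proof, or that removing it takes about $d$ samples per task. Both guesses are wrong.

**Theorem 1 (Informal).** *Fix $r$. Suppose the design and noise are Gaussian, every task has $m\ge Cr$ samples, and $t$ exceeds a polynomial in $d$, $m$, $1/\sigma$ and the inverse task diversity. With high probability:*

1. *If $m\le\sqrt d/2$, then $f$ has at least $(t/d)^{rd/(8m)}$ inequivalent local minima with $\|B^\top\hat B\|\le\sqrt{d/t}$.*
2. *If each of $d,2d,\dots,rd$ is at distance at least $C_r(1+d/m)$ from the multiples of $m$, then every local minimum has $\sin\theta(\hat B,B)\le t^{-1/3}$.*

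When $m\gg\sqrt d$, the second condition holds for all but a vanishing fraction of the remainders of $d$ modulo $m$. Our contributions are to:

- Construct exponentially many spurious minima, including in a regime where the theorem of TJJ applies. For exceptional pairs $(d,m)$ they exist even when $m\ge d/(40r)$, so an arithmetic condition is necessary (Section 3).
- Show that, for few-shot tasks, spurious minima first appear at $\max_j\|\hat\beta_j\|^2\approx t/d$ (Section 4.1).
- Prove that the unconstrained landscape is benign in the second case of Theorem 1, which includes task sizes far below $d$ (Section 4.2).

### 1.1 Related Work

The closest result is Theorem 2 of TJJ. It builds on Ge, Lee and Ma (2016) and Ge, Jin and Zheng (2017), who enforce incoherence in matrix completion with a penalty. Later work on model (1) has mostly studied particular algorithms. Thekumparampil et al. (2021) and Collins et al. (2021) analyze alternating methods from a good initial point. Ding, Du and Fang (2026) point out the interior-point hypothesis of TJJ and prove convergence of a two-phase gradient method. They assume that every $X_j$ is a near-isometry on $\mathbb R^d$, which requires $m\ge d$. Niu et al. (2024), Cai, Chakraborty and Kpotufe (2026), and Yang and Wu (2026) obtain sharp statistical rates with other estimators. We know of no earlier result on the unconstrained landscape of (2) with $m<d$.

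In other low-rank problems, spurious minima have been constructed for specially designed measurements (Yalçın et al., 2022; McRae and Zhang, 2026). Ours occur for typical data with an arbitrarily large total sample size.

We borrow several tools. Eliminating $U$ is variable projection (Golub and Pereyra, 1973), whose singularities were identified as barriers in matrix completion by Dai, Milenkovic and Kerman (2011). Our construction uses quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009), with a planted law resembling the negative spike of Bandeira, Kunisky and Wein (2020). We also use a leave-one-out argument as in Ma et al. (2020), and the rescaling of Barthe (1998) and Forster (2002).

## 2 Preliminaries

For a matrix, $\|\cdot\|$ is the spectral norm, $Z^+$ the pseudoinverse and $\operatorname{col}(Z)$ the column space. A *frame* is a matrix $V$ with orthonormal columns, and $V_\perp$ is a frame for its orthogonal complement. We write $\sin\theta(\hat B,B)$ for the sine of the largest principal angle. The task diversity is $\nu=\lambda_{\min}(\frac1t\sum_j\alpha_j\alpha_j^\top)$. Constants $C,c$ are universal, and $C_r,c_r$ depend only on $r$. They may change between occurrences.

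**Assumption 1 (Design and tasks).** The entries of $X_j$ and $\epsilon_j$ are independent standard Gaussians. The $\alpha_j$ are deterministic with $\|\alpha_j\|\le1$. Also $0\le\sigma\le1$ and $d\ge2r$.

**Assumption 2 (Task sizes).** For an integer $m\ge100r$, all $m_j$ lie in $[m/2,2m]$, and at least $t/m$ of them equal $m$.

Assumption 2 covers equal sizes. It also holds with high probability in the uniform task sampling model of TJJ when $n=mt$, $m\ge C(r+\log t)$ and $t\ge m^3$, since the number of tasks of size exactly $m$ is then of order $t/\sqrt m$.

We track lower-order factors with a parameter $L$, which may be any number satisfying
$$L\ge C_0\,m\,t^{8/m}\tag{3}$$
for a large universal $C_0$. If $m\ge\log t$ one can take $L=O(m)$. Thus powers of $L$ are polylogarithmic in the few-shot regime $\log t\le m\le\operatorname{polylog}(t)$.

A local minimum $(U,V)$ is *strict up to rotation* if $f$ is strictly larger at every nearby point not of the form $(UO,VO)$ with $O$ orthogonal.

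## 3 Spurious Local Minima

Call $(d,m)$ *resonant* if there is an integer $k\ge40r$ with
$$k/4\le k(m-r)-d\le k/2.\tag{4}$$
The real solutions $k$ form an interval of length at least $d/(4m^2)$ lying above $d/m$. Hence every pair with $m\le\sqrt d/2$ is resonant.

**Theorem 2.** *There is a universal $C_2$ with the following property. Let Assumptions 1 and 2 hold, let $(d,m)$ be resonant, and suppose $L\ge1/\sigma$ and $t\ge L^{C_2r}d$. With probability $1-O(1/L)$, the objective (2) has at least $(t/d)^{rd/(8m)}$ local minima with distinct products $UV^\top$. Each is strict up to rotation and satisfies*
$$\|B^\top\hat B\|\le\sqrt{d/t},\qquad \max_j\|\hat\beta_j\|^2\le L^{C_2}\,t/d .$$

Some consequences follow.

- Take bounded rank and conditioning, $\sigma=1$, and suitable $m=\operatorname{polylog}(d)$ and $t=d\operatorname{polylog}(d)$. Then both this theorem and that of TJJ apply. The set $\mathcal W$ therefore cannot be dropped from their statement.
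- These features are useless for transfer. For a new task $\beta\in\operatorname{col}(B)$, every linear predictor built on $\hat B$ has excess risk at least $(1-d/t)\|\beta\|^2$.
- The pair $d=40r(m-r)-10r$ is resonant for every $m$, with $k=40r$. So even $m\ge d/(40r)$ does not exclude spurious minima.

Here is a heuristic for (4), with $r=1$ and only powers of $t$ tracked. After optimizing $a_j$, the loss of task $j$ depends only on the direction of $X_jv$. If $X_jv\approx sy_j$ with $s$ tiny, this loss has curvature $s^{-2}$ in $m-1$ directions. So $k$ such tasks can hold $v$ in place when $k(m-1)>d$, and they overpower all the other tasks when $s\ll t^{-1/2}$.

Their stacked design has a singular value of size $s$ with probability about $s^{km-d}$, and there are about $t^k$ ways to choose them. Both requirements can be met when $k<km-d<2k$. This is a window of width about $d/m$ near each multiple of $m$, and the windows cover all integers when $m\lesssim\sqrt d$.

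The proof in Appendix A plants such a group of tasks for each column of a random frame orthogonal to $B$. It shows that the planting creates a local minimum and barely changes the law of the data.

## 4 Benign Landscapes

### 4.1 Minima with Moderate Fitted Regressors

On $\mathcal W$ one has $\|\hat\beta_j\|^2=O(\kappa)$, where $\kappa$ is the condition number of the tasks. A much weaker restriction is enough.

**Theorem 3.** *There is a universal $C_3$ with the following property. Let Assumptions 1 and 2 hold, and suppose $L\ge1/\nu$ and $t\ge L^{C_3}d$. With probability $1-O(1/L)$, every local minimum of (2) with $\max_j\|\hat\beta_j\|^2\le L^{-C_3}t/d$ has rank $r$ and satisfies*
$$\sin\theta(\hat B,B)\le\sqrt{L^{C_3}d/t}.$$

- For resonant pairs, Theorems 2 and 3 locate the onset of spurious minima at $\max_j\|\hat\beta_j\|^2=t/d$, up to powers of $L$.
- For $\sigma=1$ the error matches the lower bound $\sqrt{dr/n}$ of TJJ up to powers of $L$. Their landscape bound has $\max\{t,d\}$ in place of $d$, so it stops improving once $t\ge d$. Our dependence on $m$ and $r$ is cruder than theirs.

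The proof in Appendix B shows that, uniformly in $V$, only $L^Cd$ tasks have an ill-conditioned $X_jV$. When their regressors are moderate, they cannot offset the gradient or the negative curvature supplied by the rest.

### 4.2 All Local Minima

**Theorem 4.** *For every $r$ there are $C_r,c_r>0$ with the following property. Let Assumption 1 hold with all $m_j=m$, and suppose $t\ge(dm/\nu)^{C_r}$ and*
$$g:=\min_{1\le p\le r}\operatorname{dist}(pd,\,m\mathbb Z)\ \ge\ C_r(1+d/m).\tag{5}$$
*With probability at least $1-t^{-c_r}$, every local minimum of (2) has rank $r$ and satisfies $\sin\theta(\hat B,B)\le t^{-1/3}$.*

- Among $m$ consecutive values of $d$, the fraction violating (5) is $O_r(d/m^2+1/m)$. Together with Theorem 2, this gives the threshold $m\asymp\sqrt d$.
- More samples per task can make the landscape worse. Take $d=40r(m-r)-10r$ with $m$ large. The task size $m'=\lfloor d/(80r+\frac1{r+1})\rfloor$ satisfies (5), while the roughly doubled size $m$ is resonant.

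The proof in Appendix C uses the gap in (5) on both sides. Because the next multiple of $m$ is well above $rd$, at most $\lfloor rd/m\rfloor$ tasks can have huge regressors. Because the previous multiple is well below $rd$, the predictions of these tasks can be perturbed one task at a time. Second-order optimality then limits the gradient of each such task to about $\sqrt t$, which is too small to hold $V$ away from $B$.

## 5 Conclusions

With many equally sized Gaussian tasks, the landscape of (2) changes at $m\asymp\sqrt d$, and above this scale it depends on $d$ modulo $m$. We have not determined the exact set of exceptional pairs, and Theorem 2 requires positive noise. Our results concern local minima at finite parameter values. They do not say how often gradient descent finds a spurious minimum, or whether it can escape to infinity.

# Appendices

**Notation and set-up.** For an $N\times N'$ standard Gaussian matrix $G$ with $N\ge N'$,
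$$\mathbb P\big(\|G\|>\sqrt N+\sqrt{N'}+x\big)\le e^{-x^2/2},\qquad \mathbb P\Big(\sigma_{\min}(G)\le\varepsilon\,\frac{N-N'+1}{e\sqrt N}\Big)\le\varepsilon^{N-N'+1}.\tag{6}$$
See Halko, Martinsson and Tropp (2011, Section 10 and Proposition A.3). For $N'=1$ the second bound is the chi-squared Chernoff bound.

By (3), $L^{-m/4}\le t^{-2}$ and $L\ge C_0\log t$. So for a fixed $d\times r$ frame $V$, a fixed $H$ with $\|H\|_F\le1$, and a fixed $j$, with probability $1-O(t^{-2})$,
$$\sigma_{\min}(X_jV)\ge2/L,\qquad \|X_jV\|,\ \|X_jH\|_F,\ \|y_j\|\le L/2,\qquad\|X_j\|\le L\sqrt d.\tag{7}$$

Define the unregularized risk and the profile losses by
$$\mathcal R(U,V)=\tfrac12\sum_j\|y_j-X_jVa_j\|^2,\qquad \ell_j(Z)=\tfrac12\min_a\|y_j-Za\|^2 .$$
If $Z$ has full column rank, then $\nabla\ell_j(Z)=-\rho a^\top$ with $a=Z^+y_j$ and $\rho=y_j-Za$. The first three derivatives of $\ell_j$, as multilinear forms in the Frobenius norm, are bounded by a fixed polynomial in $\|y_j\|$, $\|Z\|$ and $\|Z^+\|$. Lemma 7 passes between $f$, $\mathcal R$ and $\sum_j\ell_j$.

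Theorem 1 follows from Theorem 4 and from Theorem 2 with $L=t^{1/(2C_2r)}$.

## A Proofs for Section 3

Condition (4) gives $d\le km\le2d$. Put $K=rk$. Fix $K$ disjoint pools, each containing $M=\lfloor t/(mK)\rfloor\ge t/(4rd)$ tasks of size $m$, and assign $k$ pools to each type $i\in[r]$. Set
$$\eta=L^{-C_1},\qquad s=\eta\sqrt{d/t},\qquad\tau=\eta s.$$
The constant $C_1$ is large, exponents written $L^C$ do not depend on it, and $C_2$ is chosen after it.

Let $\mathbb P$ be the law of the data in (1). The planted law $\mathbb Q$ is generated as follows.

1. Draw a uniform $d\times r$ frame $V$ with $B^\top V=0$.
2. Select one task uniformly from each pool, forming a set $S$.
3. For $j\in S$ of type $i$, draw $\omega_j$ uniformly from the set $\mathcal C_i$ of unit vectors in $\mathbb R^r$ within $\eta$ of $e_i$ or $-e_i$.
4. Draw data from $\mathbb P$. For $j\in S$, overwrite $X_jV\omega_j$ by $sy_j+\tau\xi_j$, where $\xi_j$ is a fresh standard Gaussian vector. Leave $y_j$, and $X_j$ on $(V\omega_j)^\perp$, unchanged.

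Call a selection $S$ *realized* if $f$ has a local minimum, strict up to rotation, with
$$\|B^\top\hat B\|\le s,\qquad\max_j\|\hat\beta_j\|\le2/s,\qquad\{j:\|\hat\beta_j\|\ge1/(2s)\}=S.$$
Let $\Lambda_S$ be the density of the data under $\mathbb Q(\cdot\mid S)$ with respect to $\mathbb P$, and let $\Lambda=M^{-K}\sum_S\Lambda_S$.

**Proof of Theorem 2.** Let $\mathcal G$ be the set of realized selections, which is a function of the data, and let $N=(t/d)^{K/8}$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb Q(S\in\mathcal G,\,|\mathcal G|<N)=M^{-K}\sum_S\mathbb E_{\mathbb P}\big[\Lambda_S\mathbf 1\{S\in\mathcal G,|\mathcal G|<N\}\big]\le\sqrt{N(d/t)^{K/6}}\le1/L.$$
Lemma 1 then gives $\mathbb Q(|\mathcal G|\ge N)\ge1-O(1/L)$. By Lemma 2 the two laws of the data are within $O(1/L)$ in total variation, so the same holds under $\mathbb P$. Distinct selections give distinct products $UV^\top$, and $K\ge rd/m$. ∎

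### A.1 The Planted Minimum

**Lemma 1.** *Under $\mathbb Q$, the selection $S$ is realized with probability $1-O(1/L)$.*

**Proof.** Condition on $V$, $S$ and the $\omega_j$, so that the tasks are independent. Choose $V_\perp$ with $B$ as its first $r$ columns, and put $Z_j=X_jV$ and $W_j=X_jV_\perp$. The $W_j$ are still standard Gaussian. We seek a strict local minimum near $0$ of
$$F(H)=\sum_j\ell_j(Z_j+W_jH),\qquad H\in\mathbb R^{(d-r)\times r}.$$
The probabilistic estimates below hold together with probability $1-O(1/L)$.

*Step 1: expansions on the ball $\|E\|_F\le s\sqrt\eta$.* For $j\notin S$, (7) bounds the gradient and Hessian of $E\mapsto\ell_j(Z_j+E)$ by $L^C$.

For $j\in S$, set
$$T_j=I+(s^{-1}-1)\omega_j\omega_j^\top,\qquad Z_j^0=y_j\omega_j^\top+Z_j(I-\omega_j\omega_j^\top).$$
Since $\ell_j$ depends only on the column space of its argument,
$$\ell_j(Z_j+E)=\ell_j(Z_j^0+\eta\xi_j\omega_j^\top+ET_j).$$
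The matrix $Z_j^0$ is standard Gaussian with one direction scaled by a factor in $[\sigma,\sqrt2]$. Thus $\sigma_{\min}(Z_j^0)\ge2/L^2$ and $\|Z_j^0\|,\|\xi_j\|\le L$.

At $Z_j^0$ the residual vanishes and the least-squares coefficient is $\omega_j$. The gradient there is zero and the Hessian is $E\mapsto P_jE\omega_j\omega_j^\top$, where $P_j$ projects onto $\operatorname{col}(Z_j^0)^\perp$. Note that $\|T_j\|=1/s$ and $T_j\omega_j=\omega_j/s$.

Define $A_j(E)=s^{-2}P_jEe_ie_i^\top$ for $j\in S$ of type $i$, and $A_j=0$ for $j\notin S$. By the derivative bounds, the remainder $N_j(E)=\nabla\ell_j(Z_j+E)-A_j(E)$ satisfies, on the ball,
$$\|N_j(0)\|_F\le L^C\eta/s,\qquad \operatorname{Lip}(N_j)\le\begin{cases}L^C\sqrt\eta/s^2,&j\in S,\\ L^C,&j\notin S.\end{cases}\tag{8}$$

*Step 2: curvature of the selected tasks.* We claim that, for all $H$,
$$\sum_{j\in S}\langle W_jH,A_j(W_jH)\rangle\ge L^{-C}ds^{-2}\|H\|_F^2,\tag{9}$$
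and that when $k>8m$ this remains true with any one task omitted.

Condition on the $Z_j^0$. In an orthonormal basis of the range of $P_j$, the matrix $P_jW_j$ has $m-r$ independent centered Gaussian rows. Their covariance is $I-b_jb_j^\top/(\sigma^2+\|b_j\|^2)$, where $b_j=V_\perp^\top\beta_j$. It is at least $\sigma^2I/2$, and it equals the identity outside the leading $r\times r$ block.

Stack the rows of one type into $\Xi=[\Xi_1,\Xi_2]$, where $\Xi_1$ has $r$ columns. By (4), $\Xi$ has between $d+k/8$ and $2d$ rows, also after a permitted omission. Recall that $k\ge d/m$. The block $\Xi_2$ is standard Gaussian, so (6) gives $\sigma_{\min}(\Xi_2)\ge L^{-C}\sqrt d$ except with probability $L^{-k/8}$.

Given all other columns of $\Xi$, a column of $\Xi_1$ is Gaussian with covariance at least $\sigma^2I/2$. By Anderson's inequality and (6), its distance from their span is at least $L^{-C}\sqrt d$, with the same failure probability. For $x=(x_1,x_2)$, these distances give $\|x_1\|\le L^C\|\Xi x\|/\sqrt d$. Since $\|\Xi_1\|\le L\sqrt d$, the bound on $\Xi_2$ gives the same estimate for $\|x_2\|$. A union bound over at most $r(r+1)(k+1)$ events proves the claim.

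*Step 3: a modified critical point.* Extend each $N_j$ by composing it with the projection onto the ball. This preserves (8). Let
$$\Psi(H)=\sum_jW_j^\top(A_j+N_j)(W_jH).$$
The stack of the $W_j$ over $S$ has norm at most $L\sqrt d$, and the full stack has norm at most $L\sqrt t$. Since $t=\eta^2d/s^2$, the total contribution of the $N_j$ to $\Psi$ has Lipschitz constant at most $L^C\sqrt\eta\,d/s^2$. For large $C_1$, (9) therefore gives
$$\langle\Psi(H)-\Psi(H'),H-H'\rangle\ge\mu\|H-H'\|_F^2,\qquad\mu=L^{-C}d/s^2.$$
A continuous strongly monotone map has a unique zero $\hat H$, and $\|\hat H\|_F\le\|\Psi(0)\|_F/\mu$.

By (8), the selected tasks contribute at most $L^Cd\eta/s$ to $\|\Psi(0)\|_F$. The other terms are independent. They have mean zero because $Z_j$ is independent of $(W_j,y_j)$ and $\nabla\ell_j(-Z)=-\nabla\ell_j(Z)$. Each has second moment at most $L^Cd$. By Markov's inequality their sum has norm at most $L^C\sqrt{td}=L^Cd\eta/s$. Hence $\|\hat H\|_F\le L^C\eta s$.

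*Step 4: removing the modification.* We show that
$$\max_j\|W_j\hat H\|_F\le L^C\eta s<s\sqrt\eta.\tag{10}$$
If $k\le8m$, then $d\le L^2$ and this follows from $\|W_j\|\le L\sqrt d$.

Otherwise let $H^{(j)}$ be the zero of $\Psi$ with its $j$th term deleted, and set $H^{(j)}=0$ when this is not uniquely defined. Then $H^{(j)}$ is independent of $W_j$. On the events above the deleted map is also strongly monotone, so $\|H^{(j)}\|_F\le L^C\eta s$. By independence and (7), $\|W_jH^{(j)}\|_F\le L\|H^{(j)}\|_F$ for all $j$. Only the $j$th term of $\Psi(H^{(j)})$ survives, so (8) gives
$$\mu\|\hat H-H^{(j)}\|_F\le\|\Psi(H^{(j)})\|_F\le L^C\sqrt d\,\eta/s.$$
Thus $\|W_j(\hat H-H^{(j)})\|_F\le L^C\eta s$, which proves (10).

By (10), $\Psi=\nabla F$ near $\hat H$, so $\hat H$ is a strict local minimum of $F$. The span of $V+V_\perp\hat H$ satisfies $\|B^\top\hat B\|\le\|\hat H\|\le s$. By Step 1, its least-squares coefficients obey $\|a_j\|\le L^2$ for $j\notin S$, and $\|sa_j-\omega_j\|\le L^C\sqrt\eta$ for $j\in S$. They therefore span $\mathbb R^r$ and have the required sizes. Lemma 7(b) completes the proof. ∎

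### A.2 The Planting Is Quiet

**Lemma 2.** *We have $\mathbb E_{\mathbb P}\Lambda^2\le1+O(L^{-2})$, and $\mathbb E_{\mathbb P}\Lambda_S^2\le M^K(d/t)^{K/6}$ for every $S$.*

**Proof.** *One task.* Let $\varphi_\tau$ be the $N(0,\tau^2I_m)$ density and put $\zeta=1-\tau^2$. Planting along a unit vector $u\perp B$ has likelihood ratio $\varphi_\tau(X_ju-sy_j)/\varphi_1(X_ju)$. For two such directions with inner product $\gamma$, a Gaussian integral gives the expected product of the ratios, conditional on $y_j$, as
$$(1-\zeta^2\gamma^2)^{-m/2}\exp\Big(\frac{s^2\|y_j\|^2\gamma}{1+\zeta\gamma}\Big).$$
The exponent is at most $s^2\|y_j\|^2\gamma$. Now average over the sign of $\omega_j$ and over $y_j$, using $\cosh(x\gamma)\le1+\gamma^2(\cosh x-1)$ and $\mathbb Ee^{s^2\|y_j\|^2}\le2$. For frames $V,V'$, the expected product for a task of type $i$ is then at most
$$\kappa_i=\mathbb E_{\omega,\omega'\in\mathcal C_i}\big[(1+\gamma^2)(1-\zeta\gamma^2)^{-m/2}\big],\qquad\gamma=\langle V\omega,V'\omega'\rangle.$$
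Let $J_i\sim\operatorname{Bin}(k,1/M)$ count the pools of type $i$ in which two independent selections agree, and put $J=\sum_iJ_i$. With $V,V'$ independent,
$$\mathbb E\Lambda^2\le\mathbb E\prod_i\kappa_i^{J_i},\qquad \mathbb E\Lambda_S^2\le\mathbb E\prod_i\kappa_i^{k}.$$

*A determinant.* Let $G=I-V^\top V'V'^\top V$, $\Delta=\det G$ and $b=(d-3r+1)/2\ge d/3$. The matrix $G$ has a matrix beta law. So $\Delta$ is a product of independent $\operatorname{Beta}(b+\frac i2,\frac r2)$ variables, $0\le i<r$ (Muirhead, 1982, Section 3.3). The trigamma function is at most $2/x$ for $x\ge1$, so the derivative of $\log\mathbb E\Delta^{-h}$ in $h$ is at most $r^2/(b-h)$. Therefore
$$\mathbb E\Delta^{-h}\le(1-h/b)^{-r^2},\qquad0\le h\le b-1.\tag{11}$$

*Small overlaps.* Since $1-\gamma^2\ge\Delta$, we have $\kappa_i\le\Delta^{-m}$. If $J\le k/12$, then $mJ\le b/2$, and (11) gives $\mathbb E_{V,V'}\Delta^{-mJ}\le e^{12r^2J/k}$. These overlaps contribute at most
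$$\mathbb Ee^{12r^2J/k}\le\exp(12r^3e^r/M)=1+O(L^{-2}).$$

*Large overlaps.* Let $\omega'$ be uniform on the whole sphere and $0\le z<1$. Evaluating a Gaussian integral in polar coordinates gives $\mathbb E(1-z\omega_1'^2)^{-r/2}=(1-z)^{-1/2}$. Consequently
$$\mathbb E(1-z\omega_1'^2)^{-m/2}\le(1-z)^{-(m-r+1)/2}.$$
Apply this with $z=\zeta\|V'^\top V\omega\|^2$, for which $1-z\ge\max(\tau^2,\omega^\top G\omega)$. The set $\mathcal C_i$ has normalized measure at least $(\eta/3)^r$. With $g_i=\min_{\omega\in\mathcal C_i}\omega^\top G\omega\le1$, we obtain
$$\kappa_i\le2(3/\eta)^r\max(\tau^2,g_i)^{-(m-r+1)/2}\le\Theta\,g_i^{-(b-1)/k},\qquad\Theta=2(3/\eta)^r\tau^{-8/5}.$$
The last step uses $0\le m-r+1-2(b-1)/k\le8/5$, which follows from (4) and $k\ge40r$.

Let $\Omega$ have the minimizers defining the $g_i$ as columns, with signs chosen so that $\|\Omega-I\|\le\eta\sqrt r$. Hadamard's inequality gives $\prod_ig_i\ge\Delta\det(\Omega)^2$. Also $|\det\Omega|^{-d}\le\exp(2\eta r^{3/2}d)\le e^k$. Using $J_i\le k$, (11), and $d^r\le(km)^r\le e^k(rm)^r\le L^k$, we get
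$$\mathbb E_{V,V'}\prod_i\kappa_i^{J_i}\le\Theta^Je^kd^{r^2}\le L^{2K}\Theta^J.\tag{12}$$

Since $\tau=\eta^2\sqrt{d/t}$, we have $\Theta/M\le8r(3/\eta)^r\eta^{-16/5}(d/t)^{1/5}$. For large $C_2$ this gives $L^2\Theta/M\le(d/t)^{1/6}$. Taking $J=K$ in (12) proves the second assertion.

Finally, $\Pr(J=l)\le\binom KlM^{-l}$. So the overlaps $J>k/12$ contribute at most $(2L^2)^K(d/t)^{k/72}\le L^{-2}$, which proves the first assertion. ∎

## B Proofs for Section 4.1

By Lemma 7(a), it suffices in Theorems 3 and 4 to treat local minima $(U,V)$ of $\mathcal R$ with $V$ a frame. This also excludes rank deficiency. Indeed, a deficient column space can be completed to a frame containing a vector orthogonal to $B$, which would contradict the bounds below.

Put $Z_j=X_jV$ and $\rho_j=y_j-Z_ja_j$, and define
$$D_j(H)=\langle\rho_j,X_jHa_j\rangle,\qquad Q_j(H)=\inf_{h\in\mathbb R^r}\Big\{\|X_jHa_j+Z_jh\|^2-2\langle\rho_j,X_jHh\rangle\Big\}.$$
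Expanding $\mathcal R$ to second order shows that a local minimum satisfies, for every $H$,
$$Z_j^\top\rho_j=0,\qquad\sum_jD_j(H)=0,\qquad\sum_jQ_j(H)\ge0.\tag{13}$$

Let $\Gamma=\frac1t\sum_j(m_j-r)\beta_j\beta_j^\top$, so that $\nu BB^\top\preceq\Gamma\preceq2mBB^\top$. Let $\theta_i$ be the principal angles between $V$ and $B$. We will use the implication
$$\|V_\perp^\top\Gamma V\|\le\varepsilon\quad\Longrightarrow\quad\min(\sin\theta_i,\cos\theta_i)\le2\varepsilon/\nu\ \text{ for all }i.\tag{14}$$
To prove it, note that $VV^\top\Gamma-\Gamma VV^\top$ has norm at most $\varepsilon$. Multiplying by $B_\perp^\top$ on the left and $B$ on the right gives $\|B_\perp^\top VV^\top B\|\le\varepsilon/\nu$. The singular values of this matrix are $\sin\theta_i\cos\theta_i$.

**Proof of Theorem 3.** Apply Lemma 3 with $R^2=L^{-C_3}t/d$, so that $S$ is empty. By (15), the hypothesis of (14) holds with $\varepsilon=L^C\sqrt{d/t}$.

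Suppose $\cos\theta_i\le2\varepsilon/\nu$ for some $i$. Let $Vw$ and $b\in\operatorname{col}(B)$ be the corresponding unit principal vectors, and take $H$ proportional to $(I-VV^\top)bw^\top$. The left side of (16) is at least $\nu/2-2m(2\varepsilon/\nu)^2\ge\nu/4$, while its right side is smaller than $\nu/4$ for large $C_3$. This is impossible, so $\sin\theta_i\le2\varepsilon/\nu$ for all $i$. ∎

**Lemma 3.** *Suppose $t\ge L^Cd$. With probability $1-O(1/L)$, we have $\max_j\|y_j\|\le L$ and the following holds. Let $(U,V)$ be any local minimum of $\mathcal R$ with $V$ a frame, let $R>0$, and put $S=\{j:\|a_j\|>R\}$. For all $H$ with $V^\top H=0$ and $\|H\|_F=1$,*
$$|\langle H,\Gamma V\rangle|\le L^C\Big(\sqrt{\tfrac dt}+\tfrac{Rd}t\Big)+\frac1t\sum_{j\in S}|D_j(H)|,\tag{15}$$
$$\operatorname{tr}(H^\top\Gamma H)-\operatorname{tr}(V^\top\Gamma VH^\top H)\le L^C\Big(\sqrt{\tfrac dt}+\tfrac{R^2d}t\Big)+\frac1t\sum_{j\in S}Q_j(H)_+.\tag{16}$$

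**Proof.** *Expectations.* Fix $(V,H)$ and a task, and drop its index. Put $G=XH$, $a=Z^+y$, $P=I-ZZ^+$ and $N=m_j-r$. Minimizing over $h$ gives
$$Q=\|PGa\|^2+2\rho^\top GZ^+Ga-\|(Z^+)^\top G^\top\rho\|^2.$$
Write $y=ZV^\top\beta+\xi$, and let $v$ be the variance of an entry of $\xi$. The pair $(G,\xi)$ is independent of $Z$. Given $Z$, its projections by $P$ and by $I-P$ are independent. Also $\mathbb E(Z^\top Z)^{-1}=I/(N-1)$. The three terms therefore have expectations
$$N\|HV^\top\beta\|^2+\frac{Nv}{N-1},\qquad\frac{2N\|H^\top\beta\|^2}{N-1},\qquad-\frac{Nv+N(N+1)\|H^\top\beta\|^2}{N-1}.$$
Thus $\mathbb EQ=N(\|HV^\top\beta\|^2-\|H^\top\beta\|^2)$. The same independence gives $\mathbb ED=N\langle H,\beta\beta^\top V\rangle$. By (6), both $D$ and $Q$ have second moment at most $L^C$.

*Truncation.* Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty]$, and be linear in between. Define
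$$w_j=\chi\big(\max\{\sigma_{\min}(Z_j)^{-1},\|X_jH\|_F,\|y_j\|\}/L\big).$$
The products $w_jD_j$ and $w_jQ_j$ are bounded by $L^C$ and are $L^C$-Lipschitz in $(Z_j,X_jH)$. By (7) and Cauchy–Schwarz, truncation changes their means by at most $L^C/t$.

Take a $t^{-2}$-net of the pairs $(V,H)$, of size at most $e^{L^2d}$. Hoeffding's inequality on the net, together with $\|X_j\|\le L\sqrt d$, shows that $\frac1t\sum w_jD_j$ and $\frac1t\sum w_jQ_j$ are within $L^C\sqrt{d/t}$ of the untruncated means, uniformly in $(V,H)$.

*The truncated tasks.* If $w_j<1$, then (7) fails for task $j$ at the nearest net point. At a given net point, more than $L^3d$ tasks fail with probability at most $(C/t)^{L^3d}$. So $\mathcal J=\{j:w_j<1\}$ always has size at most $L^3d$. By (6) and a union bound over such sets, $\sum_{j\in\mathcal J}\|X_jH\|_F^2\le L^Cd$.

For $j\notin S$ we have $|D_j|\le LR\|X_jH\|_F$. Taking $h=0$ also gives $Q_j\le R^2\|X_jH\|_F^2$. Splitting each summand in (13) with the weights $w_j$ and $1-w_j$ now proves (15) and (16). ∎

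## C Proofs for Section 4.2

Take $L=t^{c}$, where $c>0$ is small in terms of $r$. Exponents written $L^{C_r}$ do not depend on $c$, and the constants of Theorem 4 are chosen after $c$. Since $g\le\min(d,m/2)$, the hypotheses imply Assumption 2 and (3). They also ensure that $L$ exceeds any required power of $rdm/\nu$. We work on the event of Lemma 3, and on the event that $\|X_j\|\le L$ and $\sigma_{\min}(X_jB)\ge2/L$ for all $j$.

Put $D=d-r$, $\bar X_j=X_jB_\perp$ and $\bar K=rd/m+1$. Define the scales $\delta_0=L^{-2}$ and $\delta_p=\delta_{p-1}^{40r}$.

Consider unit vectors $\omega_j\in\mathbb R^q$, $q\le r$, with integer multiplicities $n_j\le m$. Call this family *$\delta$-spread* if every subspace $E\subseteq\mathbb R^q$ of dimension $p\ge1$ satisfies
$$\sum_{j:\operatorname{dist}(\omega_j,E)\le\delta}n_j\le pd-g.$$
By (5), any collection of at most $pd/m$ tasks has at most $pd-g$ rows.

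**Proof of Theorem 4.** Let $\delta=\delta_r^2$, $R=L/\delta$ and $S=\{j:\|a_j\|>R\}$. For $j\in S$ put $\omega_j=a_j/\|a_j\|$. Since $\|Z_ja_j\|\le\|y_j\|\le L$, we have $\|X_jV\omega_j\|\le\delta$.

If $\omega_j$ is within $\delta$ of a subspace $E$, then $VE$ contains a unit vector $x$ with $\|X_jx\|\le4L\delta\le\delta_r$. By Lemma 5, $|S|\le\bar K$, and the family with multiplicities $m$ is $\delta$-spread.

*Large regressors contribute small gradients.* Fix $j\in S$. By Lemma 4 there is $H$ with
$$X_jHa_j=\rho_j-Z_ja_j,\qquad X_iHa_i=0\ \ (i\in S\setminus\{j\}),\qquad\|H\|_F\le L^{C_r}/\|a_j\|.$$
Taking $h=a_j$ gives $Q_j(H)\le-\|\rho_j\|^2$. Taking $h=0$ gives $Q_i(H)\le0$ for the other tasks in $S$, and $Q_i(H)\le L^2R^2\|H\|^2$ outside $S$. Hence (13) implies
$$\|a_j\|\,\|\rho_j\|\le L^{C_r}\sqrt t\qquad(j\in S).\tag{17}$$
By (15), the hypothesis of (14) holds with $\varepsilon=L^{C_r}/\sqrt t$.

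*No feature is missed.* Rotate so that the columns of $V=[V_1,V_2]$ are principal vectors, with $V_2$ containing the $q$ columns for which $\cos\theta_i\le2\varepsilon/\nu$. Suppose $q\ge1$. For $j\in S$, let $\tilde\omega_j\in\mathbb R^q$ be the normalized second block of $\omega_j$, omitting $j$ if this block is zero.

If $\tilde\omega_j$ is within $\delta$ of $E$, then $V\omega_j$ is within $\delta+2\varepsilon/\nu\le2\delta$ of $V_2E+\operatorname{col}(B)$. By Lemma 5, this family is also $\delta$-spread.

Choose a unit $b\in\operatorname{col}(B)$ with $\|V^\top b\|\le2\varepsilon/\nu$. Lemma 4 supplies $H_0$ such that
$$H=[\,0,\ be_1^\top+B_\perp H_0\,]$$
satisfies $X_jHa_j=0$ for all $j\in S$, and $\|H\|_F\le L^{C_r}$. Let $H'=(I-VV^\top)H$. Then $\|H'^\top b\|\ge1/2$ and the first block of $H'$ is zero. Therefore
$$\operatorname{tr}(H'^\top\Gamma H')-\operatorname{tr}(V^\top\Gamma VH'^\top H')\ge\nu/4-L^{C_r}\varepsilon^2.$$
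For $j\in S$, the choice $h=V^\top Ha_j$ makes the squared term in $Q_j(H')$ vanish. By (17), $Q_j(H')\le L^{C_r}\sqrt t$. Applying (16) to $H'/\|H'\|_F$ now gives $\nu/4\le L^{C_r}/\sqrt t$, which is false for small $c$.

Thus $q=0$, and $\sin\theta(V,B)\le2\varepsilon/\nu\le t^{-1/3}$. ∎

### C.1 Interpolation and Counting

**Lemma 4.** *Except with probability $O(1/t)$, the following holds for every $\delta\le1/L$ and every $\delta$-spread family indexed by at most $\bar K$ tasks. Let $G_j$ be the first $n_j$ rows of $\bar X_j$. Then the map $H\mapsto(G_jH\omega_j)_j$ on $\mathbb R^{D\times q}$ has a right inverse of norm at most $\delta^{-3r}$.*

**Proof.** Let $h=\lfloor g/(8r)\rfloor$, so that $h\ge\bar K+r$ and $D-2h\ge d-g/(2r)$. First consider families with
$$\sum_jn_j\omega_j\omega_j^\top\preceq(D-2h)I.\tag{18}$$
Apply Lemma 6 at level $1/L$ to every choice of $q$, tasks and multiplicities, and to an $L^{-3}$-net of the configurations satisfying (18). The total failure probability is at most
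$$r(tm+1)^{\bar K}(6L^3)^{r\bar K}D^{Crh}L^{-h/2}\le1/t,$$
by (5). So every family satisfying (18) has a right inverse of norm at most $2L$.

We now rescale a spread family so that it satisfies (18). Put $c_j=n_j/(D-2h)$. The total weight of the vectors within $\delta$ of a $p$-dimensional subspace is at most $p-1/d$. Over positive definite $P$, minimize
$$\Phi(P)=\sum_jc_j\log(\omega_j^\top P\omega_j)-\log\det P+\operatorname{tr}P.$$
Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $P$. Let $E_p$ be the span of the first $p$ eigenvectors, and let $u_p\le p-1/d$ be the weight within $\delta$ of $E_p$. If $\omega_j$ is farther than $\delta$ from $E_p$, then $\omega_j^\top P\omega_j\ge\delta^2\lambda_{p+1}$. Summation by parts gives
$$\Phi(P)\ge2q\log\delta+\sum_{p<q}(p-u_p)\log\frac{\lambda_{p+1}}{\lambda_p}-(q-u_q)\log\lambda_q+\lambda_q.$$
So a minimizer exists. With $\omega_j'=P^{1/2}\omega_j/\|P^{1/2}\omega_j\|$, stationarity reads
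$$\sum_jc_j\omega_j'\omega_j'^\top+P=I.$$
Thus the $\omega_j'$ satisfy (18), and $P\preceq I$. Taking the trace of this identity over $E_p$, with $\lambda_{q+1}=1$, gives
$$p\le u_p+\frac{q\lambda_p}{\delta^2\lambda_{p+1}}+p\lambda_p.$$
It follows that $\lambda_p\ge\delta^2\lambda_{p+1}/(2rd)\ge\delta^3\lambda_{p+1}$, and hence $\lambda_1\ge\delta^{3r}$. Substituting $H=H'P^{1/2}$ yields a right inverse of norm at most $2L\delta^{-3r/2}\le\delta^{-3r}$. ∎

**Lemma 5.** *Except with probability $O(r/t)$, the following holds for $1\le p\le r$ and every subspace $\mathcal V$ of dimension at most $p$. At most $pd/m$ tasks admit a unit vector $x\in\mathcal V+\operatorname{col}(B)$ with $\|X_jx\|\le\delta_p$.*

**Proof.** We use induction on $p$, on the event of Lemma 4. We may take $\mathcal V=\operatorname{col}(B_\perp Y)$ for a $D\times p$ frame $Y$. Suppose $K=\lfloor pd/m\rfloor+1$ tasks admit such vectors $x_j=B_\perp Yw_j+Bz_j$. Since $\sigma_{\min}(X_jB)\ge2/L$, we have $\|w_j\|\ge L^{-3}$.

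Divide by $\|w_j\|$ and round the coefficients to fixed $\delta_p$-nets. We obtain unit vectors $\omega_j$ and vectors $z_j'$ of norm at most $L^3$ with
$$\|\bar X_jY\omega_j+X_jBz_j'\|\le2L^3\delta_p.\tag{19}$$
There are at most $t^K\delta_p^{-4rK}$ choices of tasks and net points. Fix one.

By (5), system (19) has $Km\ge pd+g$ rows. Keep the first $pd-g$ of them, which leaves at least $2g$ unused. The kept family is $\delta$-spread for $\delta=\delta_{p-1}^2$. For the whole space this is the row count. For a proper subspace $E$, if $\omega_j$ is within $\delta$ of $E$, then $B_\perp YE+\operatorname{col}(B)$ contains a unit $x$ with $\|X_jx\|\le\delta_{p-1}$, so the induction hypothesis applies.

By Lemma 4, the exact solutions of the kept equations form an affine space of dimension at most $g$. The frame $Y$ is within $L^4\delta^{-3r}\delta_p\le\varepsilon:=\delta_p^{4/5}$ of this space. Condition on the kept rows and on all $X_jB$. The frames within $\varepsilon$ of the affine space can be covered by $(C\sqrt r/\varepsilon)^g$ balls of radius $4\varepsilon$ centered at frames.

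At one of these centers, every unused equation must have residual at most $5L\varepsilon$. At any fixed center, those residuals are independent Gaussians of variance one. The conditional probability is therefore at most
$$(C\sqrt r/\varepsilon)^g(5L\varepsilon)^{2g}\le\delta_p^{g/2}.$$
By (5), $t^K\delta_p^{g/2-4rK}\le1/t$, which completes the induction. ∎

### C.2 A Smallest Singular Value Bound

A covering argument in the next lemma would lose a factor exponential in $d$. We avoid this loss by comparing two determinant moments.

**Lemma 6.** *Let $\omega_1,\dots,\omega_K\in\mathbb R^q$, $q\le r$, be unit vectors satisfying (18), where $h\ge K+q$. Let $G_j$ be independent $n_j\times D$ standard Gaussian matrices, and let $\mathcal KH=(G_jH\omega_j)_j$. For $0<\delta<1$,*
$$\mathbb P\big(\lambda_{\min}(\mathcal K\mathcal K^*)\le\delta^2\big)\le D^{Crh}\delta^{h/2}.$$

**Proof.** Appending rows can only decrease $\lambda_{\min}(\mathcal K\mathcal K^*)$. Append a block for each eigenvector of $(D-2h)I-\sum n_j\omega_j\omega_j^\top$, with multiplicity the integer part of its eigenvalue. There are now at most $h$ blocks, (18) still holds, and $N=\sum n_j\ge qD-3rh$. Put $D_1=D-h$ and $A=\mathcal K\mathcal K^*$.

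*A positive moment.* Index the rows by $i\in[N]$, writing $x_i$ for the Gaussian vector and $\omega_{(i)}$ for the direction of row $i$. Then $A_{il}=\langle x_i,x_l\rangle\langle\omega_{(i)},\omega_{(l)}\rangle$. Each cycle of a permutation contributes a factor $D$ in expectation, so
$$\mathbb E\det A=\sum_\pi\operatorname{sgn}(\pi)D^{\operatorname{cyc}(\pi)}\prod_i\langle\omega_{(i)},\omega_{(\pi(i))}\rangle=\prod_jn_j!\cdot\Big[\prod_jz_j^{n_j}\Big]\det\Big(I+\sum_jz_j\omega_j\omega_j^\top\Big)^D.$$
Here brackets extract a coefficient. The second equality is the identity of Vere-Jones (1988), obtained by expanding $\det^D=\exp(D\operatorname{tr}\log)$.

By Cauchy–Binet, this polynomial has nonnegative coefficients. Evaluating it at $z_j=n_j$ and using Stirling's formula gives
$$\mathbb E\det A\le(e\sqrt D)^he^{-N}D_1^{qD}\le D^{Crh}(D_1/e)^N.\tag{20}$$

*A negative moment.* Consider
$$\mathcal I=(2\pi)^{-N/2}\int_{\mathbb R^N}\|v\|^he^{-v^\top Av/2}\,dv\ \ge\ (\det A)^{-1/2}\lambda_{\min}(A)^{-h/2}.$$
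Write $v=(v_j)_j$ in blocks and put $\Sigma=I+\sum_j\|v_j\|^2\omega_j\omega_j^\top$. The $D$ rows of $\mathcal K^*v$ are independent with covariance $\Sigma-I$. Hence $\mathbb Ee^{-v^\top Av/2}=(\det\Sigma)^{-D/2}$.

The Ball–Barthe inequality (Ball, 1989; Barthe, 1998) states that $\det(\sum c_js_ju_ju_j^\top)\ge\prod s_j^{c_j}$ for positive $c_j,s_j$ and unit vectors with $\sum c_ju_ju_j^\top=I$. The weights $c_j=(n_j+1)/D_1$ satisfy $\sum c_j\omega_j\omega_j^\top\preceq I$. Completing this sum to $I$, with $s_j=1$ on the added vectors, gives
$$\det\Sigma\ge\prod_j(1+\|v_j\|^2/c_j)^{c_j}.$$
Also $\det\Sigma\ge1+\|v\|^2$. Use these two bounds with exponents $D_1/2$ and $h/2$ respectively. By Stirling's formula,
$$\mathbb E\mathcal I\le\prod_j\int_{\mathbb R^{n_j}}\frac{(2\pi)^{-n_j/2}\,dv_j}{(1+\|v_j\|^2/c_j)^{(n_j+1)/2}}=\prod_j\frac{\sqrt\pi\,(c_j/2)^{n_j/2}}{\Gamma(\frac{n_j+1}2)}\le2^h(e/D_1)^{N/2}.\tag{21}$$

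Put $Y=(e/D_1)^N\det A$. By (20) and (21), $\mathbb EY\le D^{Crh}$ and $\mathbb E[Y^{-1/2}\lambda_{\min}(A)^{-h/2}]\le2^h$. If $\lambda_{\min}(A)\le\delta^2$, then either $Y>\delta^{-h}$ or $Y^{-1/2}\lambda_{\min}(A)^{-h/2}\ge\delta^{-h/2}$. Markov's inequality finishes the proof. ∎

## D Auxiliary Results

Call $(U,V)$ *balanced* if $U^\top U=V^\top V$. It is known that stationary points of objectives such as (2) are balanced (Zhu et al., 2018). We include the short argument together with the consequences we need.

**Lemma 7.**

*(a) Let $(U,V)$ be a local minimum of $f$, and let $\bar V$ be any $d\times r$ frame whose span contains $\operatorname{col}(V)$. Then $(UV^\top\bar V,\bar V)$ is a local minimum of $\mathcal R$.*

*(b) Suppose a subspace is a strict local minimum of $\sum_j\ell_j(X_jV)$, all $X_jV$ have full column rank there, and the matrix of least-squares regressors has rank $r$. Then a balanced factorization of this matrix is a local minimum of $f$, strict up to rotation.*

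**Proof.** (a) Let $E=U^\top U-V^\top V$. Along the curve $(Ue^{xE},Ve^{-xE})$ the risk is constant, and the derivative of the regularizer at $x=0$ is $2\|UE\|_F^2+2\|VE\|_F^2$. Thus $UE=VE=0$, which gives $E^2=0$ and so $E=0$.

Suppose $V$ has rank $r$. Every nearby pair $(U',V')$ can be balanced as $(U'T,V'T^{-1})$, where $T$ is the positive definite solution of $T^2U'^\top U'T^2=V'^\top V'$. This $T$ is close to $I$. Hence $(U,V)$ is a local minimum of $\mathcal R$, and a change of basis gives the claim.

Otherwise $Uw=0$ and $Vw=0$ for some unit vector $w$. Let $G$ be the gradient of the risk as a convex function of $UV^\top$. Stationarity gives $GV=0$ and $G^\top U=0$. For unit vectors $u\perp\operatorname{col}(U)$ and $v\perp\operatorname{col}(V)$, the pair $(U\pm xuw^\top,V+xvw^\top)$ is balanced and has product $UV^\top\pm x^2uv^\top$. So $u^\top Gv=0$, and hence $G=0$. Every factorization of $UV^\top$ is then a global minimum of $\mathcal R$.

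(b) For every nearby $(U',V')$,
$$f(U',V')\ge\frac{4t}n\sum_j\ell_j(X_jV')\ge f(U,V).$$
Equality forces the same column space, the same fitted regressors, and balance. Two balanced factorizations of a rank-$r$ matrix differ by an orthogonal matrix. ∎
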